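# A Short Proof that Binary and Normal Markov Trees Are Perfect

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Becker, Geiger and Meek: when the Markov network of a strictly positive binary or normal distribution is a tree, conditional independence coincides with vertex separation. One identity shows that adjacent variables stay dependent whatever values are assigned to other variables. Multiplying regression slopes along a path then gives the theorem for both classes of distributions at once.

## 1 Introduction

An undirected graphical model allows independence statements to be read from a graph. Under mild conditions, two sets of variables are independent given any third set that separates them (Pearl and Paz, 1987; Pearl, 1988). Reading *dependence* from the graph is harder, because variables that are not separated may be independent all the same.

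Becker, Geiger and Meek (2000) proved that this cannot happen when the graph is a tree and the distribution is strictly positive and either binary or normal. They introduced an inference rule called decomposable transitivity, verified it separately for the two classes, and eliminated a minimal counterexample by formal deductions from this rule and the graphoid axioms.

In this paper we prove their theorem directly, by working with a single *value* of the conditioning set. Once this value is fixed, each variable on an unblocked path has a linear regression on its predecessor, with a nonzero slope. The regression of the last variable on the first has the product of these slopes as its slope, so the two are dependent.

The theorem has been approached from several other directions. A tree distribution in either class becomes totally positive after reversing some variables, so the result also follows from the faithfulness theorem for totally positive distributions (Fallat et al., 2017), which rests on the theory of positive association. The normal case can be obtained from a determinantal path formula (Jones and West, 2005), which was applied to covariance trees in (Malouche and Rajaratnam, 2011). Axiomatic results assume weak or singleton transitivity (Peña et al., 2009; Wermuth and Sadeghi, 2012), which binary distributions do not satisfy in general.

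Both of our ingredients have precedents. It is well known that unconditional correlations multiply along a path in binary and normal trees, and that linearity of regression explains both cases (Anandkumar et al., 2011; Zwiernik, 2017, Section 2.3). A conditional path product for a binary tree model is derived by belief propagation in (Wen, Liang and Lu, 2026). For binary variables, our edge identity expresses the classical collapsibility of the odds ratio (see Wermuth, 1987). Becker, Geiger and Meek also handle an edge by passing through marginal independence. Our contribution is to take this step one value at a time, after which the path product proves the whole theorem.

## 2 Preliminaries

Let $V$ be a finite set of random variables. Lowercase letters denote variables, capital letters denote sets of variables, and boldface letters denote their values. We abbreviate $X\cup\{y\}$ to $Xy$. Binary variables take the values $0$ and $1$.

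By a *strictly positive distribution* $P$ of $V$ we mean either a positive probability function on a product of finite sets, or the density of a normal distribution with a nonsingular covariance matrix. All marginals and conditionals of such a $P$ are finite and positive everywhere.

For disjoint sets $X,Y,Z$, we write $X\perp_P Y\mid Z$ if $X$ and $Y$ are independent in $P(\cdot\mid\mathbf Z)$ for *every* value $\mathbf Z$. For one fixed $\mathbf Z$, independence in $P(\cdot\mid \mathbf Z)$ holds exactly when $P(\mathbf X,\mathbf Y,\mathbf Z)$ *factors*, that is, equals a function of $\mathbf X$ times a function of $\mathbf Y$. Independence of two sets implies independence of their subsets.

The *Markov network* of $P$ is the undirected graph $G$ on $V$ in which distinct vertices $x$ and $y$ are adjacent exactly when $x\perp_P y\mid V\setminus\{x,y\}$ fails. It is called a *Markov tree* when it is a tree. We write $A\perp_G B\mid C$ if every path from $A$ to $B$ meets $C$.

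One direction of the main theorem is classical. We include a proof to keep the paper self-contained.

**Theorem 1 (Pearl and Paz, 1987)** *Let $G$ be the Markov network of a strictly positive distribution $P$. For disjoint sets $A,B,C$, if $A\perp_G B\mid C$ then $A\perp_P B\mid C$.*

**Proof:** Let $X$ consist of $A$ and all vertices reachable from $A$ without meeting $C$, and let $Y=V\setminus(X\cup C)$. Then $B\subseteq Y$, and no edge joins $X$ to $Y$. Consider the ratio
$$P(\mathbf X\mid\mathbf Y,\mathbf C)\,/\,P(\mathbf X'\mid \mathbf Y,\mathbf C).$$
Suppose $\mathbf X$ and $\mathbf X'$ differ only in one variable $x$. Changing one variable $y\in Y$ leaves the ratio unchanged, because $x\perp_P y\mid V\setminus\{x,y\}$. Hence the ratio does not depend on $\mathbf Y$. Multiplying such ratios gives the same conclusion for arbitrary $\mathbf X$ and $\mathbf X'$. A distribution is determined by its ratios, so $P(\mathbf X\mid\mathbf Y,\mathbf C)$ does not depend on $\mathbf Y$. Thus $X\perp_P Y\mid C$, and so $A\perp_P B\mid C$. $\square$

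For the converse we use one familiar property of two variables $x,y$ whose joint distribution is strictly positive and either binary or normal.

- **Linear regression:** There are constants $\alpha,\beta$ such that
$$E(y\mid x)=\alpha+\beta x,\quad\text{and }\beta\neq0\text{ if $x$ and $y$ are dependent.}\tag{1}$$

In the binary case, $E(y\mid x)$ is the conditional probability that $y=1$, and every function on $\{0,1\}$ is affine. In the normal case, $y$ given $x$ is normal with an affine mean and a constant variance. In both cases, $\beta=0$ means that the distribution of $y$ given $x$ does not depend on $x$.

## 3 A property of edges in Markov trees

By definition, the ends of an edge are dependent given *some* value of *all* the other variables. In a tree they are dependent given *any* value of *any* set of other variables.

**Theorem 2** *Let $(x,y)$ be an edge of the Markov tree $G$ of a strictly positive distribution $P$. Then $x$ and $y$ are dependent in $P(\cdot\mid\mathbf C)$ for every $C\subseteq V\setminus\{x,y\}$ and every value $\mathbf C$.*

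**Proof:** For any $Z\subseteq V\setminus\{x,y\}$, let $Z_x$ be the part of $Z$ that remains connected to $x$ when the edge is deleted, and let $Z_y=Z\setminus Z_x$. Since $G$ has no cycles, $Z_x\perp_G y\mid x$ and $Z_y\perp_G Z_xx\mid y$. The chain rule and Theorem 1 give
$$P(\mathbf x,\mathbf y,\mathbf Z)=P(\mathbf x,\mathbf y)\,P(\mathbf Z_x\mid\mathbf x)\,P(\mathbf Z_y\mid\mathbf y),\tag{2}$$
where an empty set contributes the factor $1$.

For fixed $\mathbf Z$, the last two terms are a positive function of $\mathbf x$ and a positive function of $\mathbf y$. Hence $P(\mathbf x,\mathbf y,\mathbf Z)$ factors if and only if $P(\mathbf x,\mathbf y)$ does, a condition that involves neither $Z$ nor its value. So if $x$ and $y$ were independent in $P(\cdot\mid\mathbf C)$, they would be independent given every value of $V\setminus\{x,y\}$, and $(x,y)$ would not be an edge. $\square$

## 4 Perfectness of Markov trees

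The following is Theorem 5 of (Becker, Geiger and Meek, 2000).

**Theorem 3** *Let $P$ be a strictly positive distribution of binary variables, or a strictly positive normal distribution, whose Markov network $G$ is a tree. Then for all disjoint sets $A,B,C\subseteq V$,*
$$A\perp_G B\mid C\quad\text{if and only if}\quad A\perp_P B\mid C.\tag{3}$$

**Proof:** Separation implies independence by Theorem 1. Suppose now that $C$ does not separate $A$ from $B$, and let $a=v_0,v_1,\dots,v_k=b$ be a path from $a\in A$ to $b\in B$ that avoids $C$. Fix any value $\mathbf C$. We take all expectations in $P(\cdot\mid\mathbf C)$, which is again strictly positive and binary or normal. For $i=1,\dots,k$ we have:

1. $E(v_i\mid v_{i-1})=\alpha_i+\beta_iv_{i-1}$ with $\beta_i\ne0$.
   (Theorem 2 and Eq. 1.)
2. $E(v_i\mid v_{i-1},a)=E(v_i\mid v_{i-1})$.
   (Trivial for $i=1$. For $i>1$, the only path from $a$ to $v_i$ contains $v_{i-1}$, so Theorem 1 gives $a\perp_P v_i\mid Cv_{i-1}$.)
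3. $E(v_i\mid a)=\alpha_i+\beta_iE(v_{i-1}\mid a)$.
   (Substitute Step 1 into Step 2 and take expectations given $a$.)

Iterating Step 3 from $E(v_0\mid a)=a$ gives, for some constant $\alpha$,
$$E(b\mid a)=\alpha+\beta_1\beta_2\cdots\beta_k\,a.\tag{4}$$
The slope is nonzero, so $a$ and $b$ are dependent in $P(\cdot\mid\mathbf C)$. Hence $A\perp_P B\mid C$ fails. $\square$

## 5 Discussion

Beyond the classical Theorem 1, which the original proof also uses, the argument consists of Eq. 2 and iterated expectation. Eq. 2 replaces the original seventeen-step deduction for an edge. Its stronger conclusion makes the rest of that proof unnecessary: decomposable transitivity, its two separate verifications, and the minimal counterexample. The words "every value" in Theorem 2 account for this saving. If each edge were only known to be dependent for some value of $C$, different edges might require different values, and the product in Eq. 4 could vanish for all of them.

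The proof gives somewhat more than Theorem 3. Since $\mathbf C$ was arbitrary, sets that are not separated by $C$ are dependent given *each* value of $C$. These distributions therefore have no context-specific independences beyond those shown by the tree. Also, connectedness of $G$ was never used, so the same proof covers forests.

The restriction to binary or normal variables enters only through Eq. 1, and it cannot simply be dropped. Let $y$ be uniform on $\{-1,0,1\}$, and let binary variables $x$ and $z$ be independent given $y$, with $P(x=1\mid y)=(2+y)/4$ and $P(z=1\mid y)=(1+y^2)/4$. This distribution is strictly positive, and its Markov network is the path $x-y-z$. Yet $P(x=1,z=1)=5/24=P(x=1)P(z=1)$, so $x$ and $z$ are independent.
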